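\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\fn}[1]{\left\|#1\right\|_{\mathrm{F}}}
\newcommand{\nuc}[1]{\left\|#1\right\|_{*}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Split}{\textsc{Split}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent{\em Proof:}}{\hspace*{\fill}$\diamond$\medskip}

\begin{document}

\title{A Note on the Stability of Element-wise Matrix Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An element-wise sparsifier maps every $A\in\R^{n\times n}$ with $\fn{A}\le 1$ to a sketch that has at most $s$ non-zero entries and lies within $\epsilon$ of $A$ in the spectral norm. We ask how sensitive the sketch must be to perturbations of $A$. Every sparsifier has Lipschitz constant at least $(1-\epsilon)n/\sqrt{s}$, and we show that this value is attained up to a factor $1+o(1)$ when $\epsilon$ is fixed and $n\ll s\ll n^2$. A polynomial-time algorithm comes within a factor $O(\sqrt{\ln(2/\epsilon)})$ of it all the way down to the optimal sparsity $s=O(n/\epsilon^2)$. Sparsifiers that only select and rescale entries of $A$ are quadratically worse: their Lipschitz constant is at least $(1-\epsilon)n^2/s$.
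\end{abstract}

\section{Introduction}
Starting with Achlioptas and McSherry~\cite{AM07}, a long line of work has studied how to replace a matrix $A\in\R^{n\times n}$ by a sparse sketch $\widetilde A$ that is close to it in the spectral norm. Drineas and Zouzias~\cite{DZ11} gave a particularly simple method: discard the entries below $\epsilon/(2n)$, and sample the others in proportion to their squares. For any fixed $A$, they showed that $28n\ln(\sqrt2 n)\fn{A}^2/\epsilon^2$ samples give error $\epsilon$ with high probability.

Both steps of their method are discontinuous. Once the random bits are fixed, an arbitrarily small change in $A$ can create or destroy a large entry of $\widetilde A$. Moreover, the same bits are not guaranteed to work for all inputs. If the input is noisy, or drifts in the course of an iterative computation, one would prefer a single map $A\mapsto\widetilde A$ that is accurate everywhere and well conditioned. Even the existence of a continuous map of optimal sparsity is not obvious, since interpolating between sketches merges their supports. This note asks: \emph{what is the smallest Lipschitz constant that a sparsifier can have?}

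Let $\mathcal B=\{A\in\R^{n\times n}:\fn{A}\le1\}$. An \emph{$(s,\epsilon)$-sparsifier} is a map $\Phi:\mathcal B\to\R^{n\times n}$ such that, for every $A\in\mathcal B$, the matrix $\Phi(A)$ has at most $s$ non-zero entries and $\norm{A-\Phi(A)}\le\epsilon$. We call it \emph{$L$-stable} if
\[\fn{\Phi(A)-\Phi(A')}\le L\fn{A-A'}\qquad\text{for all }A,A'\in\mathcal B.\]

Algorithm~1 draws one random threshold $w_{ij}$ for each position, before it sees the input. A number $t\in[0,1]$ exceeds its threshold with probability $t^2$, so the sampling law is that of~\cite{DZ11}. However, the thresholds are applied softly, and to the solution of a convex program rather than to $A$. That program is the step \Split{} (Algorithm~2), which divides its input into a sparse part, a residual, and a part of small spectral norm. Throughout, $c_0=6216$ and $c_1=128c_0$; see Section~\ref{sxn:notation} for the remaining notation.

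\begin{algorithm}[ht]
\caption{Stable Sparsification Algorithm}
\begin{algorithmic}[1]
\STATE \underline{\textbf{Input:}} $A\in\mathcal B$, accuracy $\epsilon\in(0,1)$, budget $s\le n^2$.
\STATE \textbf{Draw}, once for all inputs, i.i.d.\ $w_{ij}\in(0,1]$ with $\Prob(w_{ij}\le t)=t^2$.
\STATE \textbf{Let} $p=s/(4n^2)$ and $\Omega=\{(i,j):w_{ij}^2\le p\}$. Let $\widehat w_{ij}=0$ on $\Omega$ and $\widehat w_{ij}=w_{ij}$ elsewhere.
\STATE \textbf{Set} $\mu=p/(8c_1)$, $K=\lceil\log_2(2/\epsilon)\rceil$ and $X_0=A$.
\STATE \textbf{For} $k=0,\ldots,K-1$, put $\delta_k=2^{-k-2}\epsilon$ and $\lambda_k=\delta_k/(8c_1\sqrt n)$, and compute
\[(X_{k+1},B_k)=\Split(X_k;\ \delta_k,\ \mu,\ \lambda_k\widehat w).\]
\STATE \underline{\textbf{Output:}} $\widetilde A=B_0+\cdots+B_{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The step $\Split(X;\delta,\mu,T)$}
\begin{algorithmic}[1]
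\STATE \underline{\textbf{Input:}} $X\in\R^{n\times n}$, parameters $\delta,\mu>0$, thresholds $T_{ij}\in[0,\infty]$.
\STATE \textbf{Let} $Y$ be the unique minimizer of
\[\frac12\fn{X-Y}^2+\delta\nuc{Y}+\frac1{2\mu}\sum_{i,j}\left(\abs{Y_{ij}}-T_{ij}\right)_+^2.\]
\STATE \underline{\textbf{Output:}} $(Y,B)$, where $B_{ij}=\mathrm{sign}(Y_{ij})\left(\abs{Y_{ij}}-T_{ij}\right)_+/\mu$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\epsilon\in(0,1)$ and $cn/\epsilon^2\le s\le n^2$. With probability at least $1-e^{-n}$ over the thresholds, the map $A\mapsto\widetilde A$ of Algorithm~1 is an $L$-stable $(s,\epsilon)$-sparsifier, where
\begin{equation}\label{eqn:L}
L=c\sqrt{\ln(2/\epsilon)}\;\frac{n}{\sqrt s}.
\end{equation}
The map can be evaluated to any precision in polynomial time (see Section~\ref{sxn:split}).
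\end{thm}

The range of $s$ is optimal up to the constant, even without a stability requirement~\cite[Theorem~3]{BDM23}. The next theorem shows that the factor $n/\sqrt s$ cannot be avoided, even if changes in the sketch are measured only in the spectral norm. It also shows that no smoothed version of a sampling scheme can achieve it.

\begin{thm}\label{thm:lower}
Let $\Phi$ be an $(s,\epsilon)$-sparsifier with $\norm{\Phi(A)-\Phi(A')}\le L\fn{A-A'}$ on $\mathcal B$. Then
\[L\ge(1-\epsilon)\,\frac{n}{\sqrt s}.\]
If, in addition, $\Phi(A)_{ij}=0$ whenever $A_{ij}=0$, then $L\ge(1-\epsilon)\,n^2/s$.
\end{thm}

The first of these bounds is asymptotically exact, including its constant.

\begin{thm}\label{thm:sharp}
For all $\epsilon,\theta\in(0,1)$ there is a $C=C(\epsilon,\theta)$ such that, whenever $Cn\le s\le n^2/C$, there is an $L$-stable $(s,\epsilon)$-sparsifier with
\[L=(1-\epsilon+\theta)\,\frac{n}{\sqrt s}.\]
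\end{thm}

Thus, at fixed accuracy, sparsification has condition number $(1-\epsilon+o(1))\,n/\sqrt s$, and reaching it requires placing non-zeros where $A$ has none. We do not know whether the factor $\sqrt{\ln(2/\epsilon)}$ in Eqn.~\eqref{eqn:L} is needed when $\epsilon\to0$ and $s$ is near $n/\epsilon^2$. Finally, Theorem~\ref{thm:main} has a relative-error form, in terms of the stable rank $\fn{A}^2/\norm{A}^2$.

\begin{cor}\label{cor:rel}
Let $\kappa\ge1$, $\varepsilon\in(0,1)$ and $cn\kappa/\varepsilon^2\le s\le n^2$. Let $\Phi$ and $L$ be given by Theorem~\ref{thm:main} with $\epsilon=\varepsilon/\sqrt\kappa$. Put $\Phi^h(A)=\fn{A}\Phi(A/\fn{A})$ and $\Phi^h(0)=0$. Then $\Phi^h$ is $3L$-Lipschitz on all of $\R^{n\times n}$, its values have at most $s$ non-zero entries, and every $A$ of stable rank at most $\kappa$ satisfies
\[\norm{A-\Phi^h(A)}\le\varepsilon\norm{A}.\]
\end{cor}

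\section{Related Work}
Table~\ref{table:summary} places our bounds next to earlier ones. The sampling schemes of~\cite{AM07,AHK06,DZ11} were refined in~\cite{AKL13,KD14,BKKS21}, and a deterministic selection rule appears in~\cite{Zou12}. All of them select and rescale entries of $A$, and none comes with a Lipschitz bound. Our proof of the second part of Theorem~\ref{thm:lower} uses sparsity and accuracy at one matrix only. So any realization of such a scheme that succeeds on this matrix, however it is smoothed, has Lipschitz constant at least $(1-\epsilon)n^2/s$. For $s=\Theta(n)$ and constant $\epsilon$ this is $\Omega(n)$, against $O(\sqrt n)$ for Algorithm~1. On the other hand, sampling is unbiased, needs only one or two passes, and has far smaller constants. Algorithm~1 has none of these advantages.

The closest result that we know is due to Bhattacharjee et al.~\cite{BDM23}. They multiply $A$ entry-wise by a fixed expander mask, scaled by $n^2/s$. With $s=O(n/\epsilon^2)$, this works simultaneously for all positive semi-definite matrices with entries bounded by $1/n$; they have a weaker bound for other matrices with bounded entries. Their map is linear and has norm $n^2/s$. Theorem~\ref{thm:main} covers all of $\mathcal B$ with the same sparsity and roughly the square root of this Lipschitz constant.

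Our sparsity bound has no $\ln n$ factor, but we do not regard this as the novelty. For a single matrix, such factors can be attacked by regularizing random matrices~\cite{RV18} or by Kadison--Singer rounding~\cite{KLS20}, which is now algorithmic~\cite{EJ26,JSS26}. These methods make discrete choices and provide no control on perturbations. Lipschitz stability itself has been studied for nonlinear approximation by Cohen et al.~\cite{CDPW22}, whose approximants need not be sparse, and for randomized graph algorithms by Kumabe and Yoshida~\cite{KY23}. To our knowledge, the question has not been raised for element-wise sparsification.

Several of our tools are borrowed. Fixed random thresholds are the device of priority sampling~\cite{DLT07}. The step \Split{} is a proximal map~\cite{Mor65}, and iterating on a shrinking residual follows~\cite{LV10}. Lemma~\ref{lem:uniform} combines Maurey's empirical method~\cite{Pis81} with Grothendieck's inequality, as in~\cite{SS05}, and Lemma~\ref{lem:lower} is a restricted strong convexity bound in the spirit of~\cite{NW12}. Section~\ref{sxn:lower} resembles the computation of degrees of freedom for the lasso~\cite{ZHT07}. Section~\ref{sxn:small} uses a reflected resolvent~\cite{LM79} and the mixing argument of~\cite{HSS14}.

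\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Sparsity $s$} & \textbf{Valid for} & \textbf{Lipschitz constant} & \textbf{Citation}\\
\hline\hline
$O(\sqrt n\sum_{ij}\abs{A_{ij}}/\epsilon)$ & each $A$, w.h.p. & discontinuous & \cite{AHK06}\\ \hline
$28n\ln(\sqrt2n)/\epsilon^2$ & each $A$, w.h.p. & discontinuous & \cite{DZ11}\\ \hline
$O(n/\epsilon^2)$ & all $A\succeq0$ with $\abs{A_{ij}}\le1/n$ & $n^2/s$ & \cite{BDM23}\\ \hline
$O(n/\epsilon^2)$ or more & all $A$ & $O(\sqrt{\ln(2/\epsilon)}\;n/\sqrt s)$ & Theorem~\ref{thm:main}\\ \hline
$n\ll s\ll n^2$, $\epsilon$ fixed & all $A$ & $(1-\epsilon+o(1))\,n/\sqrt s$ & Theorem~\ref{thm:sharp}\\ \hline
any & all $A$ & at least $(1-\epsilon)\,n/\sqrt s$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\caption{Sparsity and stability at spectral error $\epsilon$, for inputs with $\fn{A}\le1$. For randomized methods, the third column refers to the map obtained by fixing the random bits.}\label{table:summary}
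\end{table}

\section{Background}
\subsection{Notation and Standard Facts}\label{sxn:notation}
We write $\norm{X}$, $\fn{X}$ and $\nuc{X}$ for the spectral, Frobenius and nuclear norms, and $\ip{X}{Y}=\sum_{i,j}X_{ij}Y_{ij}$. For vectors, $\norm{\cdot}$ is the Euclidean norm. We put $t_+=\max\{t,0\}$. All constants hidden in $O(\cdot)$ are absolute.

Let $Y=\sum_l\sigma_la_lb_l^T$ be a singular value decomposition. The \emph{balanced factors} of $Y$ are the vectors $u_i=(\sqrt{\sigma_l}\,a_l(i))_l$ and $v_j=(\sqrt{\sigma_l}\,b_l(j))_l$. They satisfy
\[Y_{ij}=\ip{u_i}{v_j},\qquad\sum_i\norm{u_i}^2=\sum_j\norm{v_j}^2=\nuc{Y}.\]

If $S$ is a sum of independent $[0,1]$-valued variables, then $\E e^{S}\le e^{2\E S}$ and $\E e^{-S}\le e^{-\E S/2}$. Hence each of the bounds
\begin{equation}\label{eqn:chernoff}
S\le2\,\E S+t,\qquad\E S\le2S+2t
\end{equation}
fails with probability at most $e^{-t}$. We also need Grothendieck's inequality, in its dual form and with the constant rounded up to $2$.

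\begin{thm}[\cite{Kri79}; see also \cite{Pis12}]\label{thm:groth}
Let $u_1,\ldots,u_n,v_1,\ldots,v_n$ be vectors of norm at most one in a Euclidean space. There is a random pair $x,y\in\{-1,1\}^n$ such that $\ip{u_i}{v_j}=2\,\E(x_iy_j)$ for all $i,j$.
\end{thm}

\subsection{The Step \Split{} and its Implementation}\label{sxn:split}
\begin{lem}\label{lem:split}
Let $(Y,B)=\Split(X;\delta,\mu,T)$. Then $\norm{X-Y-B}\le\delta$ and
\begin{equation}\label{eqn:energy}
\fn{Y}^2+\delta\nuc{Y}+\frac1\mu\sum_{i,j}\left(\abs{Y_{ij}}-T_{ij}\right)_+^2\le\ip{X}{Y}.
\end{equation}
If $\Delta$ denotes the difference between two runs with the same $\delta,\mu,T$, then
\begin{equation}\label{eqn:firm}
2\mu\fn{\Delta B}^2\le\fn{\Delta X}^2-\fn{\Delta Y}^2\qquad\text{and}\qquad4\mu\fn{\Delta B}^2\le\fn{\Delta X}^2.
\end{equation}
\end{lem}
\begin{Proof}
The last term of the objective is convex and differentiable, with gradient $B$. So $E=X-Y-B$ is a subgradient of $\delta\nuc{\cdot}$ at $Y$; that is, $\norm{E}\le\delta$ and $\ip{E}{Y}=\delta\nuc{Y}$. Taking the inner product of $X=Y+E+B$ with $Y$ gives Eqn.~\eqref{eqn:energy}, because $\mu Y_{ij}B_{ij}\ge(\abs{Y_{ij}}-T_{ij})_+^2$.

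Subgradients are monotone, so $\ip{\Delta Y}{\Delta E}\ge0$. Also, $\mu B_{ij}$ is a non-decreasing, $1$-Lipschitz function of $Y_{ij}$, so $\ip{\Delta Y}{\Delta B}\ge\mu\fn{\Delta B}^2$. Therefore
\[\fn{\Delta Y}^2+\mu\fn{\Delta B}^2\le\fn{\Delta Y}\fn{\Delta X}.\]
Now use $ab\le(a^2+b^2)/2$ and $ab\le a^2+b^2/4$, respectively.
\end{Proof}

The smooth part of the objective is $1$-strongly convex and has a $(1+1/\mu)$-Lipschitz gradient. The proximal map of the nuclear norm shrinks singular values~\cite{CCS10}. So the proximal gradient method converges linearly, at the cost of one SVD per iteration. By Eqn.~\eqref{eqn:firm}, errors in the residual are not amplified in later rounds. Hence $O(K(n^2/s)\ln(n/\zeta))$ SVDs give a matrix within Frobenius distance $\zeta$ of $\widetilde A$. Keeping its $s$ largest entries restores exact sparsity and at most doubles this distance.

\section{Proof of Theorem~\ref{thm:main}}
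Stability holds for every choice of thresholds (Lemma~\ref{lem:stable}). For accuracy, we write
\begin{equation}\label{eqn:decomp}
\norm{A-\widetilde A}\le\sum_{k=0}^{K-1}\norm{X_k-X_{k+1}-B_k}+\norm{X_K}\le\frac\epsilon2+\fn{X_K},
\end{equation}
using Lemma~\ref{lem:split} and $\sum_k\delta_k\le\epsilon/2$. Lemma~\ref{lem:residual} shows that $\fn{X_K}\le\epsilon/2$, and Lemma~\ref{lem:nnz} counts the non-zeros. We will need three events, none of which depends on $A$: those of Lemmas~\ref{lem:count} and~\ref{lem:lower}, and the bound $\abs{\Omega}\le s/2+3n$ from Eqn.~\eqref{eqn:chernoff}. They hold together with probability at least $1-3e^{-3n}\ge1-e^{-n}$.

\subsection{Bounding $\|\widetilde A-\widetilde A'\|_{\mathrm F}$}
\begin{lem}\label{lem:stable}
For any two inputs, $\|\widetilde A-\widetilde A'\|_{\mathrm F}\le4\sqrt{c_1K}\,(n/\sqrt s)\fn{A-A'}$.
\end{lem}
\begin{Proof}
The first inequality of Eqn.~\eqref{eqn:firm} telescopes over the rounds, and gives $2\mu\sum_k\fn{\Delta B_k}^2\le\fn{\Delta A}^2$. By Cauchy--Schwarz, $\fn{\sum_k\Delta B_k}\le\sqrt{K/(2\mu)}\fn{\Delta A}$. Substitute $\mu=s/(32c_1n^2)$.
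\end{Proof}

\noindent Since $K=O(\ln(2/\epsilon))$, this proves Eqn.~\eqref{eqn:L}.

\subsection{Sampling All Matrices with the Same Thresholds}
The matrices $X_{k+1}$ depend on the thresholds, and so may $A$. A concentration bound for a fixed matrix is therefore of no use. We replace it by the following uniform bound.

\begin{lem}\label{lem:uniform}
Let $\psi(t,w)\in[0,1]$ be a Borel function of $t\ge0$ and $w\in(0,1]$, non-decreasing in $t$. Suppose that $\bar\psi(t):=\E\,\psi(t,w_{11})\le t^2$ for all $t$. Put
\[\Psi(Y)=\sum_{i,j}\psi(\abs{Y_{ij}},w_{ij}),\qquad\bar\Psi(Y)=\sum_{i,j}\bar\psi(\abs{Y_{ij}}).\]
With probability at least $1-e^{-3n}$, every $Y\in\R^{n\times n}$ satisfies
\begin{align}
\Psi(Y)&\le2\bar\Psi(4Y)+c_0\left(\sqrt n\nuc{Y}+n\right),\label{eqn:up}\\
\bar\Psi(Y)&\le2\Psi(4Y)+c_0\left(\sqrt n\nuc{Y}+n\right).\label{eqn:down}
\end{align}
\end{lem}
\begin{Proof}
We first control a finite family of matrices for each integer $r\ge1$. Let $\alpha,\beta$ range over the vectors of $n$ positive integers with sum at most $2n$. There are $\binom{2n}{n}\le4^n$ such vectors. For sign vectors $x^1,y^1,\ldots,x^r,y^r\in\{-1,1\}^n$, define
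\begin{equation}\label{eqn:ZD}
Z_{ij}=2\sqrt{\frac{\alpha_i\beta_j}{n}}\;\sum_{l=1}^rx^l_iy^l_j,\qquad D_{ij}=2\sqrt{\frac{r\alpha_i\beta_j}{n}}.
\end{equation}
There are at most $64^{rn}$ matrices $Z$ and at most $16^n$ matrices $D$, and $\fn{D}^2\le16rn$.

Let $\xi\ge0$ be an auxiliary variable with $\Prob(\xi>t)=e^{-t^2/2}$, so that $\E\xi^2=2$. The quantity $\E_\xi\Psi(4\xi D)$ is a sum of independent $[0,1]$-valued functions of the $w_{ij}$. Its mean is $\E_\xi\bar\Psi(4\xi D)\le32\fn{D}^2\le512rn$. Apply Eqn.~\eqref{eqn:chernoff} with $t=9rn$ to this sum and to $\Psi(2Z)$. Outside an event of probability at most $\sum_{r\ge1}3\cdot64^{rn}e^{-9rn}\le e^{-3n}$, we get for all $r$, $Z$ and $D$
\begin{equation}\label{eqn:net}
\Psi_1(2Z)\le2\Psi_2(2Z)+18rn,\qquad\E_\xi\Psi_1(4\xi D)\le1033rn.
\end{equation}
Here $(\Psi_1,\Psi_2)$ stands for either $(\Psi,\bar\Psi)$ or $(\bar\Psi,\Psi)$. Fix thresholds for which this holds.

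Now let $Y$ be arbitrary, with balanced factors $u_i,v_j$. Put
\[r=\left\lfloor\nuc{Y}/\sqrt n\right\rfloor+1,\qquad\alpha_i=\left\lfloor\sqrt n\norm{u_i}^2/r\right\rfloor+1,\qquad\beta_j=\left\lfloor\sqrt n\norm{v_j}^2/r\right\rfloor+1.\]
Both $\alpha$ and $\beta$ have sum at most $2n$. Apply Theorem~\ref{thm:groth} to the vectors $u_i/(r\alpha_i/\sqrt n)^{1/2}$ and $v_j/(r\beta_j/\sqrt n)^{1/2}$, and let $(x^l,y^l)$ be $r$ independent copies of the resulting pair. Then Eqn.~\eqref{eqn:ZD} defines a random member $Z$ of the family, with $\E_ZZ=Y$. By Hoeffding's inequality,
\[\Prob\left(\abs{Z_{ij}-Y_{ij}}\ge tD_{ij}\right)\le2e^{-t^2/2}=2\,\Prob(\xi\ge t).\]
Since $\psi$ and $\bar\psi$ are non-negative and non-decreasing, it follows for $m=1,2$ that
\begin{equation}\label{eqn:noise}
\E_Z\Psi_m(4(Z-Y))\le2\,\E_\xi\Psi_m(4\xi D)\le2066rn.
\end{equation}
Monotonicity also gives $\Psi_m(U+V)\le\Psi_m(2U)+\Psi_m(2V)$, because $\abs{a+b}\le2\max\{\abs a,\abs b\}$. Using this twice, together with Eqn.~\eqref{eqn:net}, we obtain
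\begin{align*}
\Psi_1(Y)&\le\Psi_1(2Z)+\Psi_1(4(Z-Y))\\
&\le2\Psi_2(4Y)+2\Psi_2(4(Z-Y))+\Psi_1(4(Z-Y))+18rn.
\end{align*}
Average over $Z$ and apply Eqn.~\eqref{eqn:noise}. The result is $\Psi_1(Y)\le2\Psi_2(4Y)+6216rn$, and $rn\le\sqrt n\nuc{Y}+n$.
\end{Proof}

\noindent The first consequence says that few entries of any matrix reach their thresholds.
\begin{lem}\label{lem:count}
With probability at least $1-e^{-3n}$, for all $Y$ and all $\lambda>0$,
\[\#\left\{(i,j):\abs{Y_{ij}}\ge\lambda w_{ij}\right\}\le c_0\left(\lambda^{-2}\fn{Y}^2+\lambda^{-1}\sqrt n\nuc{Y}+n\right).\]
\end{lem}
\begin{Proof}
Let $\psi(t,w)$ be the indicator of $t\ge w$, so that $\bar\psi(t)=\min\{t^2,1\}$. Apply Eqn.~\eqref{eqn:up} to $Y/\lambda$, and note that $32\le c_0$.
\end{Proof}

\noindent The second says that a matrix of small nuclear norm cannot hide much mass below the thresholds.
\begin{lem}\label{lem:lower}
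With probability at least $1-e^{-3n}$, for all $Y$ and all $\lambda>0$,
\[\fn{Y}^2\le c_1\Big(\frac1p\sum_{i,j}\left(\abs{Y_{ij}}-\lambda\widehat w_{ij}\right)_+^2+\lambda\sqrt n\nuc{Y}+\lambda^2n\Big).\]
\end{lem}
\begin{Proof}
By scaling we may take $\lambda=1$. Let $\psi(t,w)=\frac12\min\{1,(t-\widehat w)_+^2/p\}$, where $\widehat w=0$ if $w^2\le p$ and $\widehat w=w$ otherwise. Separating these two cases gives $\bar\psi(t)\le\frac12(t^2+\Prob(w<t))\le t^2$.

We claim that $\bar\psi(t)\ge t^2/8$ for $t\le2$. If $t^2\le4p$, the event $w^2\le p$ alone contributes $\frac12\min\{p,t^2\}\ge t^2/8$. If $t^2>4p$, then $\psi=1/2$ on the event $w\le t/2$, which has probability $t^2/4$.

Write $R=\sum_{i,j}(\abs{Y_{ij}}-\widehat w_{ij})_+^2$. Eqn.~\eqref{eqn:down}, applied to $Y/4$, gives
\[\frac1{128}\sum_{\abs{Y_{ij}}\le8}Y_{ij}^2\le\frac Rp+c_0\left(\sqrt n\nuc{Y}+n\right).\]
The remaining entries satisfy $Y_{ij}^2\le2(\abs{Y_{ij}}-1)^2$, so their squares sum to at most $2R\le2R/p$. Add the two bounds.
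\end{Proof}

\subsection{Bounding $\|A-\widetilde A\|_2$}
For $k\le K-1$ we have $2^{-k}>\epsilon/2$, and hence $\delta_k\le4^{-k}$.
\begin{lem}\label{lem:residual}
On the event of Lemma~\ref{lem:lower}, $\fn{X_k}\le4^{-k}$ for all $A\in\mathcal B$ and $0\le k\le K$.
\end{lem}
\begin{Proof}
We use induction on $k$; the case $k=0$ holds because $A\in\mathcal B$. Let $Y=X_{k+1}$. The parameters were chosen so that $c_1/p=1/(8\mu)$ and $c_1\lambda_k\sqrt n=\delta_k/8$. So Lemma~\ref{lem:lower} and Eqn.~\eqref{eqn:energy} give
\[\fn{Y}^2\le\frac18\Big(\frac1\mu\sum_{i,j}\left(\abs{Y_{ij}}-\lambda_k\widehat w_{ij}\right)_+^2+\delta_k\nuc{Y}\Big)+\frac{\delta_k^2}{64}\le\frac{\fn{X_k}}8\fn{Y}+\frac{\delta_k^2}{64}.\]
For non-negative numbers, $y^2\le ay+b^2$ implies $y\le a+b$. Thus $\fn{Y}\le(\fn{X_k}+\delta_k)/8\le4^{-k-1}$.
\end{Proof}

\noindent In particular $\fn{X_K}\le4^{-K}\le\epsilon/2$, and Eqn.~\eqref{eqn:decomp} gives $\|A-\widetilde A\|_2\le\epsilon$.

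\subsection{Bounding the Number of Non-zeros}
\begin{lem}\label{lem:nnz}
On the events of Lemmas~\ref{lem:count} and~\ref{lem:lower}, for every $A\in\mathcal B$, the matrix $\widetilde A$ has $O(n/\epsilon^2)$ non-zero entries outside $\Omega$.
\end{lem}
\begin{Proof}
Let $Y=X_{k+1}$. Outside $\Omega$, an entry of $B_k$ is non-zero only if $\abs{Y_{ij}}>\lambda_kw_{ij}$. Lemma~\ref{lem:residual} and Eqn.~\eqref{eqn:energy} give $\fn{Y}^2\le16^{-k}$ and $\delta_k\nuc{Y}\le16^{-k}$. By Lemma~\ref{lem:count} and $\delta_k\le4^{-k}$, the number of such entries is at most
\[c_0\left(64c_1^2+8c_1+1\right)\frac{16^{-k}n}{\delta_k^2}=O\left(\frac{4^{-k}n}{\epsilon^2}\right).\]
Sum over $k$.
\end{Proof}

\noindent So $\widetilde A$ has at most $s/2+O(n/\epsilon^2)$ non-zeros, which is at most $s$ when $c$ is large enough. This proves Theorem~\ref{thm:main}.

In Corollary~\ref{cor:rel}, only the Lipschitz bound needs an argument. Algorithm~1 maps $0$ to $0$, so $\fn{\Phi}\le L$ on $\mathcal B$. If $a=\fn{A}\ge a'=\fn{A'}$ and $a>0$, then
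\[\fn{\Phi^h(A)-\Phi^h(A')}\le(a-a')L+L\fn{(a'/a)A-A'}\le3L\fn{A-A'}.\]

\section{Proof of Theorem~\ref{thm:lower}}\label{sxn:lower}
Let $z=n^{-1/2}(1,\ldots,1)^T$. For $u$ in the unit ball of $\R^n$, put $F(u)=\Phi(uz^T)$ and $f(u)=F(u)z$. Then $\norm{F(u)-F(u')}\le L\norm{u-u'}$. Accuracy gives
\begin{equation}\label{eqn:flux}
\ip{u}{f(u)}=u^TF(u)z\ge1-\epsilon\qquad\text{whenever }\norm u=1.
\end{equation}
We use three standard facts~\cite{EG15}. A Lipschitz function is differentiable almost everywhere; its gradient vanishes almost everywhere on its zero set; and the divergence theorem holds for Lipschitz vector fields on a ball.

Let $s_i(u)$ be the number of non-zeros in row $i$ of $F(u)$. For almost every $u$, the matrix $\partial F/\partial u_i$ has spectral norm at most $L$ and vanishes wherever $F(u)$ does. Its $i$-th row therefore has norm at most $L$ and at most $s_i(u)$ non-zeros. Taking the inner product of this row with $z$, we get $\partial f_i/\partial u_i\le L\sqrt{s_i(u)/n}$. By Cauchy--Schwarz,
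\[\mathrm{div}\,f(u)\le L\sum_{i=1}^n\sqrt{s_i(u)/n}\le L\sqrt s.\]
The area of the unit sphere is $n$ times the volume of the unit ball. So the divergence theorem and Eqn.~\eqref{eqn:flux} give $(1-\epsilon)n\le L\sqrt s$.

For the second claim, take $A=zz^T$. Setting its $(i,j)$ entry to zero moves it by $1/n$ within $\mathcal B$, and forces the $(i,j)$ entry of the sketch to vanish. Hence $\abs{\Phi(A)_{ij}}\le L/n$ for all $i,j$, and $1-\epsilon\le z^T\Phi(A)z\le sL/n^2$.

\section{Proof of Theorem~\ref{thm:sharp}}
Fix $\eta\in(0,1/2)$ and a density $p$ with
\begin{equation}\label{eqn:range}
p\le\eta^6,\qquad d:=pn\ge64\eta^{-64}.
\end{equation}
Draw the $w_{ij}$ as before, and let $\Omega=\{(i,j):w_{ij}^2\le p\}$. Put $M=\eta^{-5}$. Write $A=A^\flat+A^\sharp$, where $A^\flat$ is obtained by clipping each entry of $A$ to $[-M/n,M/n]$. Both parts lie in $\mathcal B$ and are $1$-Lipschitz functions of $A$. We sparsify each by one call to \Split.

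Lemmas~\ref{lem:small} and~\ref{lem:large} below show that, for an absolute constant $c_2$ and with probability at least $1-3e^{-3n}$, the sum $\Phi(A)=B^\flat+B^\sharp$ of the two sketches is a $((1+c_2\eta)pn^2,\,c_2\eta)$-sparsifier that is $(1+\eta)/\sqrt p$-stable.

To deduce the theorem, take $c_2\eta\le\epsilon$ and $p=s/((1+c_2\eta)n^2)$. Eqn.~\eqref{eqn:range} then holds if $C$ is large in terms of $\eta$. Multiply $\Phi$ by $\rho=(1-\epsilon)/(1-c_2\eta)\le1$. The error becomes at most $(1-\rho)+\rho c_2\eta=\epsilon$, and the Lipschitz constant is at most
\[(1-\epsilon)\,\frac{(1+\eta)\sqrt{1+c_2\eta}}{1-c_2\eta}\cdot\frac n{\sqrt s}.\]
This is at most $(1-\epsilon+\theta)n/\sqrt s$ once $\eta$ is small enough.

\subsection{Sparsifying the Small Entries}\label{sxn:small}
Let $T_{ij}=0$ on $\Omega$ and $T_{ij}=\infty$ elsewhere, and set
\[(Y,B^\flat)=\Split(2A^\flat;\ 2\eta,\ p,\ T).\]
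The input is doubled because \Split{} will divide it almost evenly between $Y$ and $B^\flat$.

\begin{lem}\label{lem:small}
The map $A\mapsto B^\flat$ is $1/\sqrt p$-Lipschitz. With probability at least $1-e^{-3n}$, for every $A\in\mathcal B$, the matrix $B^\flat$ has at most $(1+\eta)pn^2$ non-zeros and $\norm{A^\flat-B^\flat}\le8\eta$.
\end{lem}
\begin{Proof}
The first claim is the second inequality of Eqn.~\eqref{eqn:firm}. Let $N_{ij}=1/p-1$ on $\Omega$ and $N_{ij}=-1$ elsewhere. These variables are independent and centered, and both their absolute values and their variances are at most $1/p$. By Bernstein's inequality and a union bound, with probability at least $1-2\cdot4^ne^{-6n}\ge1-e^{-3n}$,
\begin{equation}\label{eqn:mixing}
\abs{x^TNy}\le\sqrt{12n^3/p}+4n/p\le8n^2/\sqrt d\qquad\text{for all }x,y\in\{-1,1\}^n.
\end{equation}
Taking all signs positive gives $\abs\Omega\le(1+8/\sqrt d)pn^2$. This bounds the sparsity, as $B^\flat$ is supported on $\Omega$.

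Write $X=A^\flat$. Up to an additive constant, the objective of \Split{} is
\[G(V)=G_0(V)+\frac12\sum_{i,j}N_{ij}V_{ij}^2,\qquad\text{where }G_0(V)=\fn{V}^2-2\ip XV+2\eta\nuc V.\]
The minimizer $Y_0$ of $G_0$ is obtained by replacing each singular value $\sigma$ of $X$ by $(\sigma-\eta)_+$~\cite{CCS10}. Thus $\norm{X-Y_0}\le\eta$, and strong convexity gives $G_0(V)\ge G_0(Y_0)+\fn{V-Y_0}^2$ for all $V$.

Put $\gamma=M^2\eta^{-5}=\eta^{-15}$. Call $V$ \emph{flat} if $V_{ij}=\ip{u_i}{v_j}$ for some vectors with $\norm{u_i}^2,\norm{v_j}^2\le\gamma/n$. In that case $V_{ij}^2=\ip{u_i\otimes u_i}{v_j\otimes v_j}$, so Theorem~\ref{thm:groth} and Eqn.~\eqref{eqn:mixing} give
\begin{equation}\label{eqn:flat}
\abs{G(V)-G_0(V)}\le8\gamma^2/\sqrt d\le\eta^2.
\end{equation}
The matrix $Y_0$ is flat. Indeed, $(\sigma-\eta)_+\le\sigma^2/\eta$, so its balanced factors satisfy $\norm{u_i}^2\le\sum_jX_{ij}^2/\eta\le M^2/(\eta n)$, and likewise for $v_j$.

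Next, Eqn.~\eqref{eqn:energy} gives $\fn Y^2+2\eta\nuc Y\le2\fn Y$. Hence $\fn Y\le2$ and $\nuc Y\le1/(2\eta)$. Form $V$ from $Y$ by zeroing every row and column whose balanced factor has squared norm above $\gamma/n$. Then $V$ is flat, and $Y-V$ has at most $n^2/(\eta\gamma)$ non-zeros. Therefore
\[\abs{\ip X{Y-V}}\le\frac Mn\cdot\frac n{\sqrt{\eta\gamma}}\cdot2=2\eta^2.\]
Zeroing rows and columns increases neither the nuclear norm nor the sum of squares over $\Omega$. It follows that $G(Y)\ge G(V)+\frac12\fn{Y-V}^2-4\eta^2$. Combining this with $G(Y)\le G(Y_0)$, and using Eqn.~\eqref{eqn:flat} for $V$ and for $Y_0$, we get
\[\fn{V-Y_0}^2+\tfrac12\fn{Y-V}^2\le6\eta^2.\]
Hence $\fn{Y-Y_0}\le5\eta$, and
\[\norm{X-B^\flat}\le\norm{2X-Y-B^\flat}+\norm{Y-Y_0}+\norm{Y_0-X}\le8\eta.\]
\end{Proof}

\subsection{Sparsifying the Large Entries}
Let $\lambda=1/\sqrt{nd}$, and now set
\[(Y,B^\sharp)=\Split(A^\sharp;\ \eta,\ p/\eta^2,\ \lambda w).\]
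\begin{lem}\label{lem:large}
The map $A\mapsto B^\sharp$ is $\eta/(2\sqrt p)$-Lipschitz. With probability at least $1-2e^{-3n}$, for every $A\in\mathcal B$, the matrix $B^\sharp$ has $O(\eta^2pn^2)$ non-zeros and $\norm{A^\sharp-B^\sharp}=O(\eta)$.
\end{lem}
\begin{Proof}
The first claim again follows from Eqn.~\eqref{eqn:firm}. Write $R=\sum_{i,j}(\abs{Y_{ij}}-\lambda w_{ij})_+^2$. Eqn.~\eqref{eqn:energy} gives
\[\fn Y^2\le\ip{A^\sharp}Y\le1,\qquad\nuc Y\le1/\eta,\qquad R\le p/\eta^2.\]
Put $\tau=\sqrt p/\eta^3\le1$, so that $R\le\tau^2\eta^4$. Let $\psi(t,w)$ be the indicator of $t\ge\max\{2w,\tau\}$. Then $\bar\psi(t)\le t^2/4$, with equality for $\tau\le t\le2$. Also, $\psi(t,w)\le4(t-w)_+^2/\tau^2$. Assume the event of Lemma~\ref{lem:uniform} for this $\psi$, and the event of Lemma~\ref{lem:count}.

Apply Eqn.~\eqref{eqn:down} to $Y/(4\lambda)$, which handles the entries with $4\tau\lambda\le\abs{Y_{ij}}\le8\lambda$. As in Lemma~\ref{lem:lower}, the squares of the larger entries sum to at most $2R$. Since $\lambda\sqrt n=1/\sqrt d$, we obtain
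\[\sum_{\abs{Y_{ij}}\ge4\tau\lambda}Y_{ij}^2\le\frac{512R}{\tau^2}+2R+64c_0\left(\frac1{\eta\sqrt d}+\frac1d\right)=O(\eta^4).\]
By Cauchy--Schwarz, these entries contribute $O(\eta^2)$ to $\ip{A^\sharp}Y$. For the other entries, note that $4\tau\lambda=4/(\eta^3n)$ and
\[\sum_{i,j}|A^\sharp_{ij}|\le\frac nM\sum_{i,j}A_{ij}^2\le\eta^5n.\]
So they contribute at most $4\eta^2$. Thus $\fn Y^2=O(\eta^2)$, and $\norm{A^\sharp-B^\sharp}\le\eta+\fn Y=O(\eta)$. Finally, by Lemma~\ref{lem:count}, the number of non-zeros of $B^\sharp$ is at most
\[c_0\,pn^2\left(\fn Y^2+\frac1{\eta\sqrt d}+\frac1d\right)=O(\eta^2pn^2).\]
\end{Proof}

\end{document}
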